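\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\mH}{\mathcal H}
\newcommand{\mC}{\mathcal C}
\newcommand{\mK}{\mathcal K}
\newcommand{\mT}{\mathcal T}
\newcommand{\mB}{\mathcal B}
\newcommand{\Wu}{\mathcal W^{\mathrm u}}
\newcommand{\Ws}{\mathcal W^{\mathrm s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\wh}{\widehat}
\newcommand{\ex}{\mathsf e}

\begin{document}

\title{An Entropy Law for Learning Hamiltonian Systems from Sparse Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

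\begin{abstract}
Kernel methods that fit a trajectory and a Hamiltonian jointly work well with few observations, but their error analysis requires the time between observations to be small. We determine how long this time can be for a chaotic system. Suppose that $N$ exact snapshots of one trajectory are separated by slightly randomized gaps of length $\Delta$, and that the Hamiltonian is sought in a Sobolev space of large order $s$. For geodesic flows of closed hyperbolic manifolds, and more generally for exponentially mixing Anosov energy surfaces with a single expansion rate, we prove a sharp transition at
\[ h\Delta=(s-\tfrac12)\log N, \]
where $h$ is the topological entropy. Below it, every Hamiltonian that fits the data, subject to bounds on its norm and speed, has nearly the true vector field. Above it, the data are fitted exactly by Hamiltonians of smaller norm that run at the wrong speed. The order $\log N$ is universal: a small multiple is harmless for every bounded trajectory, and a large multiple produces such aliases on every horseshoe.
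\end{abstract}

\maketitle

\section{Introduction}

Physical systems evolve in continuous time but are recorded at discrete times. For band-limited signals, the Nyquist--Shannon theorem says how far apart the records may be. We ask the same question when the unknown is a Hamiltonian and the records are finitely many snapshots of one trajectory.

\subsection{Kernel methods for Hamiltonian systems}
Jalalian, Samir, Hamzi, Tavallali and Owhadi \cite{source} compare a 2-step method, which interpolates the trajectory before fitting the Hamiltonian, with a 1-step method, which fits both at once. In their experiments the 1-step method often stays accurate after interpolation has broken down. Their error bound does not cover this regime, since it needs a small fill distance both in time and in an open subset of phase space. They leave an analysis for sparse data as an open direction.

Other nonparametric guarantees also rely on velocities or short time steps. Hu, Ortega and Yin \cite{HOY} observe the vector field itself. Hu, Mart\'in de Diego, Ortega and Vaquero \cite{HMOV} use many independent trajectories and obtain consistency as the step tends to zero. The rates of Sch\"otz \cite{Schotz} for general ODEs likewise require a vanishing step.

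\subsection{Aliasing and identifiability}
Zeng, Yue, Mauroy, Gon\c calves and Yuan \cite{Zeng} give a critical sampling period in terms of the Koopman spectrum. They assume equal spacing, exact knowledge of the flow map, and a suitable invariant subspace on which the generator is bounded. Random spacing has been known to remove spectral aliasing since Shapiro and Silverman \cite{SS}. For quantum systems, energy conservation identifies typical local Hamiltonians up to scale at arbitrarily long times \cite{CCH}. For continuously observed trajectories, chaos helps identification \cite{chaos}.

The obstruction studied here has a different origin. It survives random spacing, it depends on the number of snapshots, and it is caused by chaos. Given enough time, a chaotic flow has so many routes between two snapshots that a model with the wrong clock can still arrive on schedule.

\subsection{Summary of contributions and paper outline}
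Our main result, theorem \ref{thm:main}, locates this transition, including its constant. For the unit-speed geodesic flow of a closed surface of curvature $-1$, the critical gap is $(s-\frac12)\log N$. Three more general results accompany it.
\begin{itemize}
\item For every bounded trajectory, the 1-step method has a non-asymptotic error bound that allows growing gaps (theorem \ref{thm:general}).
\item On every exponentially mixing Anosov energy surface, gaps up to a multiple of $\log N$ do not affect the optimal convergence exponent (theorem \ref{thm:rates} and corollary \ref{cor}).
\item On every horseshoe, gaps beyond a larger multiple of $\log N$ produce aliases (theorem \ref{thm:alias}).
\end{itemize}

Several ingredients are classical. We eliminate wrong models by a union bound \cite{Occam} and use local polynomial sampling arguments \cite{NWW}. Steering a chaotic orbit to a target in logarithmic time is the idea of \cite{SOGY}, and perturbing a hyperbolic flow to improve its mixing is a theme of \cite{FMT}. The sharp constant comes from an entropy bound for flows (lemma \ref{lem:entropy}), an estimate for coincidences of travel times (lemma \ref{lem:gap}), and a construction of connecting orbits with prescribed duration (proposition \ref{prop:connect}).

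Section \ref{sec:problem} describes the problem and section \ref{sec:theory} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove recovery and aliasing. Appendix \ref{app} lists the background results, labeled (S1)--(S3) and (H1)--(H5).

\section{Problem Statement \& Methodology}\label{sec:problem}

\subsection{Problem Statement}
Let $\Omega$ be a relatively compact open set with smooth boundary in a smooth symplectic manifold of dimension $2m$, such as $\R^{2m}$ or a cotangent bundle. We measure points and vectors through a fixed Euclidean embedding. A Hamiltonian $K$ has vector field $X_K=J\nabla K$ and flow $\ph_K^t$.

Let $\mH_\Psi$ be an RKHS that embeds continuously in $C^2(\overline\Omega)$. The unknown Hamiltonian is $H\in\mH_\Psi$, and we write $\ph=\ph_H$. Let $y$ be a trajectory of $H$ that stays in a compact subset of $\Omega$. Given $\Delta\ge1$, the data are
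\[ (t_i,x_i),\qquad x_i=y(t_i),\qquad i=0,\dots,N, \]
where $t_0=0$ and the gaps $\tau_i=t_{i+1}-t_i$ are uniform on $[\Delta,\Delta+1]$, independent of each other and of $y(0)$. Thus no two observations are close in time.

\begin{definition}
A Hamiltonian $K\in\mH_\Psi$ is \emph{$\zeta$-consistent} if some $C^1$ curve $\wh y:[0,t_N]\to\Omega$ satisfies $\wh y(t_i)=x_i$ for all $i$ and $|\dot{\wh y}-X_K(\wh y)|\le\zeta$. A $0$-consistent Hamiltonian is an \emph{alias}.
\end{definition}

\subsection{The 1-step method}\label{sec:method}
The method of \cite{source} solves
\[ \min_{K,\wh y}\ \|K\|_\Psi^2+\varkappa^{-1}\|\wh y\|_\Gamma^2\quad\text{subject to}\quad \wh y(t_i)=x_i,\quad \dot{\wh y}=X_K(\wh y)\ \text{on a collocation grid}. \]
Suppose that $y\in\mH_\Gamma\subset C^2([0,t_N])$ and $\varkappa\ge\|y\|_\Gamma^2$. The pair $(H,y)$ is feasible, so every minimizer satisfies $\|K\|_\Psi\le R$ and $\|\wh y\|_\Gamma^2\le\varkappa R^2$ with $R^2=\|H\|_\Psi^2+1$. Its residual vanishes on the grid and has a Lipschitz constant independent of the grid. Hence $K$ is $\zeta$-consistent, for any prescribed $\zeta>0$, once the grid is fine enough. Refining the grid requires no further data. We therefore study all consistent Hamiltonians of bounded norm at once.

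\section{Theoretical Analysis}\label{sec:theory}

The constants $c,C>0$ may change from line to line and never depend on $N$. ``With high probability'' means with probability tending to one as $N\to\infty$.

A \emph{basic set} $\Lambda\subset\Omega$ is a compact transitive hyperbolic set of $\ph$, without equilibria, that is locally maximal in an energy level $\{H=E_H\}$. We denote its topological entropy by $h$ and assume $h>0$. We choose $0<\lambda_-\le\lambda_+$ so that
\[ c\,e^{\lambda_-t}|w|\le|D\ph^{\pm t}w|\le Ce^{\lambda_+t}|w|,\qquad t\ge0, \]
for unstable vectors $w$ (sign $+$) and stable vectors $w$ (sign $-$). If we can take $\lambda_-=\lambda_+=\lambda$, the flow has a \emph{single rate}.

\begin{assumption}[\textbf{Assumptions on $H$ and $\Psi$}]\label{ass:kernel}
We have $m\ge2$, the function $H$ is smooth on $\overline\Omega$, and $\mH_\Psi=W^{s,2}(\Omega)$ with an equivalent norm, for an integer $s\ge2m+2$. We put
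\[ d=2m-1,\qquad r=s-\tfrac12. \]
\end{assumption}

Mat\'ern kernels give such spaces. The numbers $d$ and $r$ are the dimension of an energy surface and the smoothness of traces on it.

\begin{assumption}[\textbf{Assumptions on the trajectory}]\label{ass:flow}\leavevmode
\begin{enumerate}
\item[(i)] $\Sigma\subset\Omega$ is a compact connected component of a regular level of $H$, and $\ph$ is Anosov on $\Sigma$.
\item[(ii)] The Liouville probability measure $\mu$ on $\Sigma$ mixes exponentially: for some $c_*>0$,
\[ |\operatorname{Cov}_\mu(f_1,f_2\circ\ph^t)|\le Ce^{-c_*t}\|f_1\|_{\rm Lip}\|f_2\|_{\rm Lip},\qquad t\ge0. \]
\item[(iii)] $y(0)$ has law $\mu$, and $\Delta/\log N\to a\in[0,\infty)$.
\end{enumerate}
\end{assumption}

In this case $\Sigma$ is a basic set. Conditions (i) and (ii) hold for $H=\frac12|p|^2$ over every closed negatively curved manifold \cite{Liverani}. In curvature $-1$ and at unit speed, there is a single rate $\lambda=1$, and $h=m-1$.

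Fix $R>0$ and $0<v_0<1\le v$. The models that survive the data form the set
\[ \mC_N=\big\{K:\ K\text{ is }N^{-s}\text{-consistent},\ \ \|K\|_\Psi\le R,\ \ v_0|X_H|\le|X_K|\le v|X_H|\text{ on }\Sigma\big\}. \]

\begin{theorem}[\textbf{The entropy law}]\label{thm:main}
Let assumptions \ref{ass:kernel} and \ref{ass:flow} hold with a single rate. Let $1\le v<d/(d-1)$ and $R>v\|H\|_\Psi$. There is $s_0=s_0(H,\Sigma,v)$ such that the following holds for $s\ge s_0$.
\begin{enumerate}
\item[(a)] If $vha<r$, then there is $c>0$ such that, with high probability,
\[ \sup_{K\in\mC_N}\|X_K-X_H\|_{L^\infty(\Sigma)}\le N^{-c}. \]
\item[(b)] If $vha>r$, let $\max\{v_0,r/(ha)\}<v'<v$ and $\delta>0$. With high probability, $\mC_N$ contains an alias $K$ with $\|K-v'H\|_\Psi\le\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The speed limit $v$ plays the role of the bandwidth in the classical sampling theorem. The choice $v=1$ gives the formula in the abstract. In case (b), admissible systems whose vector fields differ by a fixed amount produce identical data, so no algorithm can be accurate for all of them. As usual in optimal recovery, these aliases depend on the data.
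\end{remark}

The next result needs neither assumption. Let $\mathcal E(\zeta)$ be the logarithm of the smallest size of a $\zeta$-net of $\{X_K:\|K\|_\Psi\le R\}$ in the uniform norm.

\begin{theorem}[\textbf{Recovery along any trajectory}]\label{thm:general}
There is $C=C(H,\Psi,R)$ with the following property. Let $\beta,\delta\in(0,1)$ and $\zeta=e^{-C\Delta}\beta^2$. For every trajectory $y$, with probability at least $1-\delta$, every $\zeta$-consistent $K$ with $\|K\|_\Psi\le R$ satisfies
\[ \frac1{t_N}\big|\{t\le t_N:|X_K-X_H|(y(t))>\beta\}\big|\le\frac{C\Delta^2}{N}\Big(1+\mathcal E(\zeta)+\log\frac\Delta\delta\Big). \]
\end{theorem}

For Sobolev kernels, $\mathcal E(\zeta)\le C\zeta^{-2m/(s-1)}$ by (S1), so gaps $c\log N$ are allowed. For the Gaussian kernel on $\R^{2m}$, Taylor truncation gives $\mathcal E(\zeta)\le C\log^{2m+1}(1/\zeta)$, so gaps $o(N^{1/(2m+3)})$ are allowed.

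\begin{theorem}[\textbf{Rates on an Anosov energy surface}]\label{thm:rates}
Let assumptions \ref{ass:kernel} and \ref{ass:flow} hold, and put
\[ b=h\Big(va-\frac{2r}{d\lambda_+}\Big)_+,\qquad C_*=\frac{2d+2}{c_*}. \]
Let $0<\kappa<(r-1)/d$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\kappa<(r-1)/d-b$;
\item[(b)] there is a single rate, $b<r/d$, and $C_*(\kappa+1/d)<a-2r/(d\lambda)$.
\end{enumerate}
Then there is $c>0$ such that, with high probability, every $K\in\mC_N$ satisfies
\[ \mu\{|X_K-X_H|>N^{-\kappa}\}\le N^{-c},\qquad\|X_K-X_H\|_{L^\infty(\Sigma)}\le N^{-c}. \]
\end{theorem}

\begin{theorem}[\textbf{Aliasing}]\label{thm:alias}
Let assumption \ref{ass:kernel} hold, let $\Lambda$ be a basic set, and put $L=2/\lambda_-+1/h$. Fix $v',\delta>0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $y$ is any trajectory in $\Lambda$, and $\liminf v'\Delta/\log N>3sL$;
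\item[(b)] assumption \ref{ass:flow} holds, $\Lambda=\Sigma$, $v'a>rL/d$, and $a>4/(d\lambda_-)$.
\end{enumerate}
Then, with high probability, there is an alias $K$ with $\|K-v'H\|_\Psi\le\delta$.
\end{theorem}

In particular, if $y$ lies in a basic set and $\Delta/\log N\to\infty$, the infimum of the norms of the aliases tends to zero in probability. Minimum-norm interpolation then learns nothing. For $m=2$, positive entropy of a Poincar\'e map yields a basic set \cite{Katok}, and the H\'enon--Heiles system is an example \cite{AZ}. The trajectories covered by (a) may form a set of measure zero.

\begin{proof}[Proof of theorem \ref{thm:main}]
With a single rate, $h=(m-1)\lambda$ by (H3). Hence $2/\lambda=(d-1)/h$ and $rL/d=r/h$.

(a) The hypothesis is equivalent to $b<r/d$. If $b\le(r-2)/d$, theorem \ref{thm:rates}(a) applies with any $\kappa<1/d$. Otherwise $va>r/h-2/(dh)$, so
\[ a-\frac{2r}{d\lambda}\ge\frac rh\Big(\frac1v-\frac{d-1}d\Big)-\frac2{dh}\ge\frac{2C_*}d \]
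for large $s$. Then theorem \ref{thm:rates}(b) applies with any $\kappa<1/d$.

(b) We have $v'a>rL/d$ and $a>r/(vh)>2r/(d\lambda)>4/(d\lambda)$, so theorem \ref{thm:alias}(b) applies. For small $\delta$, the alias satisfies the norm and speed bounds.
\end{proof}

For shorter gaps, no speed constraint has to be imposed.

\begin{corollary}[\textbf{Optimal rate for the 1-step method}]\label{cor}
Under assumptions \ref{ass:kernel} and \ref{ass:flow}, there is $a_0>0$ with the following property. If $a<a_0$, the conclusion of theorem \ref{thm:rates} holds for every $\kappa<(r-1)/d$ and all $N^{-s}$-consistent $K$ with $\|K\|_\Psi\le R$.
\end{corollary}

\begin{proof}
Apply theorem \ref{thm:general} with $\beta=N^{-1/8}$ and $\delta=1/N$. For small $a_0$, the time average of $|X_K-X_H|$ tends to zero uniformly in $K$. These functions are uniformly Lipschitz and $y$ equidistributes almost surely, so they tend to zero uniformly on $\Sigma$. Thus $K\in\mC_N$ with $v_0=1/2$ and $v=2$. Finally, $b=0$ if $a_0\le r/(d\lambda_+)$.
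\end{proof}

\begin{remark}
The exponent $(r-1)/d$ cannot be improved when $R>\|H\|_\Psi$. Divide a flow box of $\Sigma$ into at least $2(N+1)$ cubes of side $\rho\asymp N^{-1/d}$. Around each cube without a snapshot, place a rescaled copy of a fixed bump function, of width $\rho$ and height $c\rho^{r+1}$. Let $\psi$ be the time-one Hamiltonian map of their sum. Then $H\circ\psi$ is an alias. By scaling, $\|H\circ\psi-H\|_\Psi=O(c)$, while the vector fields differ by order $\rho^{r-1}$ on a fixed proportion of $\Sigma$.
\end{remark}

\section{Recovery Below the Threshold}\label{sec:upper}

\subsection{Proof of theorem \ref{thm:general}}
Fix a field $X_0$ in the net, and extend it to a bounded Lipschitz field on the ambient Euclidean space, with flow $\ph_0$. Put
\[ D_i(t)=\ph_0^{t-t_i}x_i-y(t),\qquad B=\{t\ge0:|X_0-X_H|(y(t))>\beta/2\}. \]
If $K$ is $\zeta$-consistent and $\|X_K-X_0\|_\infty\le\zeta$, Gr\"onwall's inequality gives $|D_i(t_{i+1})|\le\eta:=e^{C_1\Delta}\zeta$ for all $i$. Say that gap $i$ \emph{rejects} $X_0$ if this inequality fails. By the choice of $C$, we may make $\eta/\beta^2$ as small as needed. The set $B$ contains the exceptional times of $K$.

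\textbf{One gap:} Divide $t_i+[\Delta,\Delta+1]$ into equal intervals whose length is a small multiple of $\beta$. The derivative $\dot D_i$ is uniformly Lipschitz. On an interval that meets $B$, we may therefore assume that $|X_0-X_H|(y(t))\ge\beta/4$ and that $\dot D_i$ varies by at most $\beta/16$. At a point of this interval where $|D_i|\le\eta$, we have $|\dot D_i|\ge\beta/8$. Such points form a set of diameter at most $32\eta/\beta$, which is less than half the length of the interval. Given the past, the probability of rejection is thus at least half the probability that $t_{i+1}\in B$.

\textbf{Many gaps:} Let $n=\lceil12\Delta^2\rceil$. A sum of $n$ gaps has a symmetric unimodal density with standard deviation in $[\Delta,2\Delta]$. By the central limit theorem and unimodality, this density is at least $c/\Delta$ within distance $\Delta$ of the mean. Put $J_i=t_i+n(\Delta+\frac12)+[-\Delta,\Delta]$. Given $t_0,\dots,t_i$, one of the next $n$ gaps rejects $X_0$ with probability at least $\mathsf p_i=c|B\cap J_i|/\Delta$.

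Along each residue class modulo $n$, the indicator of no rejection multiplied by $\exp\sum\mathsf p_i$ is a supermartingale. Outside an event of probability $ne^{-u}$, the absence of a rejection therefore implies $\sum_{i\le N-n}\mathsf p_i\le nu$. Consecutive intervals $J_i$ overlap, and they cover $[0,t_N]$ except for a set of measure $Cn\Delta$. Hence $|B\cap[0,t_N]|\le Cn\Delta(u+1)$. Take $u=\mathcal E(\zeta)+\log(n/\delta)$, sum over the net, and use $t_N\ge N\Delta$. \qed

\subsection{Geometry and entropy of the candidate flows}
We now work under the hypotheses of theorem \ref{thm:rates}. For a small $\xi>0$, put
\[ \rho=N^{-1/d+\xi},\qquad\gamma=N^{-\xi},\qquad\eps=\rho^r/\gamma,\qquad\beta=N^{-\kappa}. \]
We take $\xi$ small enough that $\eps=o(\rho\beta)$. Multiplicative constants may depend on $\xi$, but the constants in exponents $O(\xi)$ do not.

Cover $\Sigma$ by finitely many Darboux flow boxes with coordinates $(\theta,u,e)\in\R\times\R^{d-1}\times\R$, each extending to a slightly larger box. In these coordinates,
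\begin{equation}\label{eq:box}
H=E_H+e,\qquad X_H=\partial_\theta,\qquad X_K=(K_e,\ J\nabla_uK,\ -K_\theta),
\end{equation}
and $\mu$ is a multiple of $d\theta\,du$.

Let $\mK_N$ be the deterministic set of pairs $(K,E)$ such that $K$ satisfies the norm and speed bounds defining $\mC_N$, and $\sup_\Sigma|K-E|\le\gamma^{1/(2d)}$. These functions are bounded in $C^3$. By interpolation, $(K-E)|_\Sigma\to0$ in $C^2$, uniformly over $\mK_N$. The speed bound then gives $|K_e|\ge v_0/4$ in a fixed collar of $\Sigma$. In this collar, $\{K=E\}$ is a graph $\Sigma_K$ that tends to $\Sigma$ in $C^2$.

Identify $\Sigma_K$ with $\Sigma$ along a fixed vector field $\mathsf n$ with $dH(\mathsf n)=1$, and put $g_K=dK(\mathsf n)|_\Sigma$. By \eqref{eq:box}, uniformly over $\mK_N$,
\begin{equation}\label{eq:Z}
X_K|_{\Sigma_K}=g_KZ_K,\qquad Z_K\to X_H\ \text{in }C^1,\qquad v_0/2\le|g_K|\le v+o(1),\qquad\|g_K\|_{C^2}\le C.
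\end{equation}
Thus (H1) and (H2) hold for $Z_K$ with uniform constants.

The next lemma shows that these flows can be specified one power of $\rho$ more accurately than their vector fields, at the same cost.

\begin{lemma}\label{lem:entropy}
The set $\mK_N$ splits into at most $\exp(C\rho^{-d})$ classes. For two pairs in one class, the surfaces $\Sigma_K,\Sigma_{K'}$ are $C\rho^r$-close, and
\[ |\ph_K^tz-\ph_{K'}^tz'|\le C\big(|z-z'|+\rho^r\log N\big),\qquad z\in\Sigma_K,\ z'\in\Sigma_{K'},\ 0\le t\le1. \]
\end{lemma}

\begin{proof}
It suffices to work in one box. Solve $K(\theta,u,e)=E'$ as $e=F(\theta,u,E')$, for $E'$ in an interval of fixed length around $E$. By (S2), $F$ is bounded in $W^{s,2}$. Its traces $f=F(\cdot,E)$ and $f_1=\partial_{E'}F(\cdot,E)$ are bounded in $W^{r,2}$ and $W^{r-1,2}$, respectively. Orbits on $\Sigma_K=\{e=f\}$ satisfy
\[ \frac{d}{d\theta}(u,t)=V(\theta,u):=(-J\nabla_uf,\ f_1). \]
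Cut off $V$ inside the larger box. For an interval $I$ of values of $\theta$, let $\Phi_I(u)$ be the increment of $(u,t)$ across $I$, starting from $u$. As a function of the left endpoint of $I$ and of $u$, it solves a transport equation with source $-V$ and zero final value. By (S3),
\[ \|\Phi_I\|_{W^{r-1,2}(\R^{d-1})}\le Ca_I,\qquad a_I:=\int_I\|V(\theta,\cdot)\|_{W^{r-1,2}}\,d\theta. \]
The numbers $a_I$ have bounded sum over any family of disjoint intervals.

We define the classes by recording, in the uniform norm, $f$ to accuracy $\rho^r$ and $V$ to accuracy $\rho^{r-1}$. For each dyadic $I$ of length at least $\rho$, we also record $\lceil a_I/\rho^r\rceil$, and $\Phi_I$ to accuracy $\rho^r$.

By (S1), the first two records cost entropy $C\rho^{-d}$. The integers cost $C\rho^{-1}\log N$. Put $\vartheta=(d-1)/(r-1)<1$. By (S1) and H\"older's inequality, a dyadic level with $n$ intervals costs
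\[ C\sum_I(1+a_I/\rho^r)^\vartheta\le Cn+Cn^{1-\vartheta}\rho^{-r\vartheta}. \]
The sum over dyadic $n\le C/\rho$ is at most $C\rho^{\vartheta-1-r\vartheta}=C\rho^{-d}$.

Any interval is a union of $O(\log N)$ recorded intervals and two intervals of length $O(\rho)$. On each piece, the increments for two members of a class differ by $O(\rho^r)$. The solution maps over all intervals are uniformly Lipschitz, so telescoping gives a total error $O(\rho^r\log N)$. Since $|f_1|$ is bounded below in the original box, we may compare the orbits at equal $t$ instead of equal $\theta$.
\end{proof}

\subsection{Travel times}
For $(K,E)\in\mK_N$ and $x,x'\in\Sigma$, define
\[ \mT_\eps(x,x')=\big\{\tau\in[0,\Delta+2]:\ |z-x|\le\eps\text{ and }|\ph_K^\tau z-x'|\le\eps\text{ for some }z\in\Sigma_K\big\}. \]

\begin{lemma}\label{lem:times}
For each fixed $C$, the set $\mT_{C\eps}(x,x')$ is covered by $M=N^{b+O(\xi)}$ intervals of length $\eps$.
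\end{lemma}

\begin{proof}
By \eqref{eq:Z}, a connecting segment is an orbit of $\pm Z_K$ of duration $S\le(v+\xi)(\Delta+2)$. For large $N$, the time-$t$ map of $\pm Z_K$ has derivative at most $Ce^{(\lambda_++\xi)t}$. Its segments of duration $t$ split into $Ce^{(h+\xi)t}$ families, within each of which they stay $\delta_0$-close. Both statements follow from submultiplicativity, after comparison with $\ph$ at one large fixed time.

Fix $S$ up to a small constant, which leaves $O(\log N)$ choices. Any two connecting segments then stay $\delta_0$-close during their first and last
\[ t_*=\frac{\log(1/\eps)}{\lambda_++\xi}-C \]
units of time. Their middle parts split into at most $Ce^{(h+\xi)(S-2t_*)_+}\le N^{b+O(\xi)}$ families. By (H2), two segments in one family stay $C\eps$-close, and their durations differ by at most $C\eps$. Their travel times under $X_K$ are integrals of $1/|g_K|$, so they differ by at most $C\eps\log N$.
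\end{proof}

Cover $\Sigma$ by $O(\rho^{-d})$ cubes of side $\rho$, using a grid in each box. Divide each cube into a fixed number of congruent \emph{subcubes}. We take this number so large that a polynomial of degree less than $s$ oscillates on each subcube by at most $1/8$ of its supremum norm on the cube. We say that $(K,E)$ has the \emph{wrong speed} on a subcube if, for some $\beta'\ge c\beta$,
\begin{equation}\label{eq:wrong}
|K-E|+\rho|\nabla_{\theta,u}K|\le\eps,\qquad\beta'\le|K_e-1|\le4\beta'
\end{equation}
throughout that subcube. Here $c$ is a small constant depending on the boxes.

\begin{lemma}\label{lem:gap}
Let $\mB$ be a union of subcubes on which $(K,E)\in\mK_N$ has the wrong speed. Put
\[ A^+=\big\{(x,\tau)\in\Sigma\times[\Delta,\Delta+1]:\ \operatorname{dist}(\ph^\tau x,\mB)\le\eps,\ \tau\in\mT_{2\eps}(x,\ph^\tau x)\big\}. \]
There is $c_0>0$ such that $(\mu\otimes\mathrm{Leb})(A^+)\le N^{-c_0}$ for every small $\xi$ and all large $N$.
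\end{lemma}

\begin{proof}
\textbf{Reduction to tubes:} Up to constants, \eqref{eq:wrong} persists within distance $C\eps$ of each subcube. Cover the $\eps$-neighborhood of $\mB$ by $O(\rho^{-1}\eps^{1-d})$ flow tubes, each within distance $C\eps$ of one subcube. A tube has length $O(\rho)$, and its base $D$ is a transverse disc of radius $\eps$. Also partition $\Sigma$ into $O(\eps^{-d})$ cells of diameter at most $\eps$.

Fix a cell $U$, a point $\bar x\in U$ and a tube. Shift $\theta$ so that $D\subset\{\theta=0\}$, and let $x'=(0,u_0,0)$ be the center of $D$. Parametrize the axis of the tube by
\[ \sigma(\theta)=\int_0^\theta\frac{d\theta'}{K_e(\theta',u_0,0)}. \]
By \eqref{eq:box} and \eqref{eq:wrong}, the axis then solves the equations of $K$ up to an error $C\eps/\rho$, over a time $O(\rho)$.

Suppose that $(x,\tau)\in A^+$, that $x\in U$, and that $\ph^\tau x$ lies in the tube at coordinate $\theta$. Then $T=\tau-\theta$ satisfies $\ph^Tx\in D$. Following the connecting orbit of $K$ back along the axis gives
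\begin{equation}\label{eq:match}
T+\theta-\sigma(\theta)\in\mT_{C\eps}(\bar x,x').
\end{equation}
The function $\theta-\sigma(\theta)$ is monotone, with derivative of size $\asymp\beta'$. Each of the $M$ intervals of lemma \ref{lem:times} therefore confines $T$ to an interval of length $C\rho\beta'$. For fixed $T$, it confines $\theta$ to an interval of length $C\eps/\beta'$.

For $I\subset[\Delta-1,\Delta+1]$, put
\[ \nu(I)=\int_U\#\{T\in I:\ph^Tx\in D\}\,d\mu(x). \]
The variables $(T,\theta)$ are distributed according to at most $\nu(dT)\,d\theta$. The cell and the tube thus contribute at most
\begin{equation}\label{eq:contribution}
CM\frac{\eps}{\beta'}\sup_{|I|\le C\rho\beta'}\nu(I).
\end{equation}

\textbf{Case (a):} By invariance of $\mu$, the total masses of $\nu$ sum to $O(\eps^{d-1})$ over the cells. Summing \eqref{eq:contribution} over cells and tubes gives $CM\eps/(\beta\rho)=N^{b+\kappa-(r-1)/d+O(\xi)}$, as required.

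\textbf{Case (b):} Put $\varpi=\rho\beta$. We claim that
\begin{equation}\label{eq:density}
\nu(I)\le C\varpi\eps^{2d-1}\qquad\text{for }I=[T_0,T_0+\varpi].
\end{equation}
Among the points of $U$ that cross $D$ during $I$, choose a maximal family $z_1,\dots,z_n$ such that any two separate by more than $\delta_0$ during $[0,T_0]$. By (H2), every crossing point stays $C\eps$-close to some $z_j$ during this time. Each point crosses at most once during $I$, so (H3) gives
\[ \nu(I)\le Cn\eps^de^{-hT_0}. \]

Let $t'=\lambda^{-1}\log(\varpi/\eps)$ and $T'=T_0-2t'$. The orbits of the $z_j$ stay $C\varpi$-close during their first and last $t'$ units of time, so they separate in between. The Bowen balls $B_{T'}(\ph^{t'}z_j,\varpi)$ are therefore disjoint. They all lie in $B\cap\ph^{-T'}B'$, for two ordinary balls $B,B'$ of radius $C\varpi$. The hypothesis gives $T'\ge C_*\log(1/\varpi)$. Exponential mixing and (H3) now yield
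\[ cn\varpi^de^{-hT'}\le C\varpi^{2d}+C\varpi^{-2}e^{-c_*T'}\le C\varpi^{2d}. \]
Since $2h/\lambda=d-1$, we obtain $n\le C\varpi\eps^{d-1}e^{hT_0}$, which proves \eqref{eq:density}.

By subdividing longer intervals, we bound \eqref{eq:contribution} by $CM\rho\eps^{2d}$. The sum over cells and tubes is at most $CM\eps=N^{b-r/d+O(\xi)}$.
\end{proof}

\subsection{From one gap to many}

\begin{lemma}\label{lem:decouple}
Let $\delta$ be small. Let $x$ have law $\mu$ and be independent of times $T_1<\dots<T_k$, with $T_1$ fixed. Suppose that the increments are independent and uniform on unit intervals contained in $[2\lambda_-^{-1}\log(1/\delta),\infty)$. Then, for all balls $B_1,\dots,B_k\subset\Sigma$ of radius $\delta$,
\[ \mathbb P(\ph^{T_j}x\in B_j\text{ for all }j)\le(C\delta^d)^k. \]
\end{lemma}

\begin{proof}
Write $T_k-T_{k-1}=2\bar t+t$, with $t$ uniform on $[0,1]$ and $e^{-\lambda_-\bar t}\le\delta$. Condition on the earlier times. Let $A$ be the image under $\ph^{T_{k-1}+\bar t}$ of the set defined by the first $k-1$ conditions, and let $B=\ph^{-\bar t}B_k$. By (H4), the probability is at most $C\mu(A^{\rm u})\mu(B^{\rm s})$.

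The set $\ph^{\bar t}B^{\rm s}$ lies within $C\delta$ of $B_k$, so $\mu(B^{\rm s})\le C\delta^d$. The points of $A^{\rm u}$ satisfy the first $k-1$ conditions with the radius of $B_j$ increased by at most $C\delta\,2^{-(k-1-j)}$. Iterate this step. The increases are summable, so all radii remain $O(\delta)$, uniformly in $k$.
\end{proof}

To apply the lemma to selected snapshots, we condition on all but one of the gaps between consecutive selected indices. By \emph{$\delta$-cells} we mean a partition of $\Sigma$ into sets of diameter at most $\delta$ and measure $\asymp\delta^d$.

\subsection{Proof of theorem \ref{thm:rates}}

\textbf{Most cubes are well sampled:} Call a cube \emph{full} if each of its subcubes contains at least $cN\rho^d$ of the points $x_1,\dots,x_N$. In a subcube, take a bump $0\le f\le1$ with $\int f\,d\mu\asymp\rho^d$ and Lipschitz constant $C/\rho$. Given the observation times,
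\[ |\operatorname{Cov}(f(x_i),f(x_j))|\le C\min\{\rho^d,\rho^{-2}e^{-c_*|i-j|}\}. \]
Thus $\sum_if(x_i)$ has variance at most $CN\rho^d\log N$. By Chebyshev's inequality, a cube fails to be full with probability at most $CN^{-d\xi}\log N$. By Markov's inequality, with high probability all but $\gamma\rho^{-d}$ cubes are full. The next step is deterministic on this event.

\textbf{Energy conservation determines the direction:} Let $K\in\mC_N$, with curve $\wh y$, and put $E=K(x_0)$. Since $dK(X_K)=0$,
\begin{equation}\label{eq:energy}
|K(\wh y(t))-E|\le CN^{-s}t_N\le\rho^r.
\end{equation}
Call a full cube $Q$ \emph{good} if $\|K\|^2_{W^{s,2}(Q\times[-\rho,\rho])}\le\rho^d/\gamma$. All but $C\gamma\rho^{-d}$ cubes are good. On a good cube, (S2) gives a polynomial $P$ of degree less than $s$ with
\[ |K-P|+\rho|\nabla(K-P)|\le C\rho^r\gamma^{-1/2}=o(\eps). \]
Each subcube contains a snapshot, where $|P-E|=o(\eps)$ by \eqref{eq:energy}. Our choice of subcubes gives $\sup_Q|P-E|=o(\eps)$. By equivalence of norms on polynomials, the first inequality in \eqref{eq:wrong} holds on all of $Q$.

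Every point of $\Sigma$ is within $C\gamma^{1/d}$ of a good cube, so $(K,E)\in\mK_N$. If $|X_K-X_H|>\beta$ somewhere in a good cube, then $|K_e-1|\ge c\beta$ at that point, by \eqref{eq:box}. The pair then has the wrong speed on the subcube where $|P_e-1|$ attains its maximum.

Suppose now that
\begin{equation}\label{eq:bad}
\mu\{|X_K-X_H|>\beta\}>C'\gamma,
\end{equation}
with $C'$ large. Then $(K,E)$ has the wrong speed on a subcube of each of at least $\gamma\rho^{-d}$ full cubes. The union $\mB$ of these subcubes contains at least $c\gamma N$ snapshots.

\textbf{The time stamps determine the speed:} There are at most $\exp(C\rho^{-d})$ ways to choose a class in lemma \ref{lem:entropy} and a collection of subcubes. For each choice, fix in advance a member $K_0$ of the class that has the wrong speed on all these subcubes, if one exists. We define $\mT$ and $A^+$ using $K_0$.

Take the choice corresponding to $K$ and $\mB$. By \eqref{eq:energy} and continuity, $\wh y$ stays within $C\rho^r$ of $\Sigma_K$. By lemma \ref{lem:entropy}, its restriction to a gap gives a pseudo-orbit on $\Sigma_{K_0}$ with $O(\log N)$ jumps of size $C\rho^r\log N$. Since $\rho^r\log^2N=o(\eps)$, (H1) gives $\tau_i\in\mT_\eps(x_i,x_{i+1})$. Hence at least $c\gamma N$ pairs $(x_i,\tau_i)$ lie in
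\[ A=\{(x,\tau):\ph^\tau x\in\mB,\ \tau\in\mT_\eps(x,\ph^\tau x)\}. \]
Among them we can select $k=\lceil N^{1-2\xi}\rceil$ whose indices are at least $C\log N$ apart.

Take $\delta$ to be a sufficiently large negative power of $N$. Saturating $A$ in the variable $x$ by $\delta$-cells then gives a subset of $A^+$. For a fixed choice of $k$ such indices, condition on their gaps, sum lemma \ref{lem:decouple} over the cells, and integrate over those gaps. By lemma \ref{lem:gap}, all $k$ pairs lie in $A$ with probability at most $(CN^{-c_0})^k$. Apart from the event discarded in the first step, \eqref{eq:bad} therefore holds for some $K\in\mC_N$ with probability at most
\[ \exp(C\rho^{-d})\binom Nk(CN^{-c_0})^k\le\exp\big(CN^{1-d\xi}-N^{1-2\xi}\big)\to0, \]
provided $2\xi<c_0$. Here we used $d\ge3$. This proves the bound in measure. Since $X_K-X_H$ is uniformly Lipschitz, its supremum on $\Sigma$ is at most $\beta+C\gamma^{1/d}$. \qed

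\section{Aliasing Above the Threshold}\label{sec:lower}

We first find a small time change with an orbit that passes close to every snapshot on the wrong schedule. A symplectic change of variables then makes the fit exact.

\subsection{Time changes on a horseshoe}
For a small function $g$, the flow of $X_H/(1+g)$ has the same orbits as $\ph$. The \emph{$g$-duration} of an orbit segment of $\ph$ is $\int(1+g)\,dt$, which is affine in $g$.

Fix $h'<h$ and take the horseshoe of (H5), with symbols $0,\dots,q$. Let $o$ be the base point with code $0^\infty$, and let $P$ be its period. A \emph{block} is a nonempty word $w$ in the symbols $1,\dots,q$. A word \emph{contains} this block if $0w0$ occurs in it after padding by zeros. Let $Z_w$ be the set of base points whose code reads $0w0$ from position zero.

Nearby orbits separate at most exponentially, and the coding is a homeomorphism. Hence there is $C_0$ such that, with $n=|w|$ and $\varrho_n=e^{-C_0n}$, an orbit of the horseshoe comes within $3\varrho_n$ of $Z_w$ only while passing through $Z_w$. In particular, the sets $Z_w$ with $|w|=n$ are $3\varrho_n$ apart.

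Choose smooth functions $0\le\chi_w\le1/\varrho_n$, equal to $1/\varrho_n$ within distance $\varrho_n$ of $Z_w$ and zero beyond distance $2\varrho_n$. For some $C_1$,
\begin{equation}\label{eq:bumps}
q^n+\varrho_n^{-1}+\sum_{|w|=n}\|\chi_w\|_{C^{s+2}}\le e^{C_1n}.
\end{equation}
The base is transverse to the flow. Thus each passage within $\varrho_n/2$ of $Z_w$ contributes between $c$ and $C$ to $\int\chi_w\,dt$.

All our time changes are combinations of the $\chi_w$, so they preserve $P$. For a word $U$, consider the segment that spells $0^BU0^{B'}$ within the code $0^\infty U0^\infty$. The roof function is H\"older. The $g$-duration of this segment therefore converges modulo $P$, exponentially in $\min(B,B')$, to a limit $\ex(U)\in\R/P\mathbb Z$. For the same reason,
\begin{equation}\label{eq:add}
\ex(U0^BU')=\ex(U)+\ex(U')+O(e^{-cB}).
\end{equation}

\begin{lemma}\label{lem:tune}
There are functions $g_0$, arbitrarily small in $C^{s+2}$, with the following property. For every small $\eta$ and every $t$, some word $U$ of length at most $C\log(1/\eta)$, containing only blocks of even length, has $\ex(U)$ within $\eta$ of $t$ modulo $P$.
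\end{lemma}

\begin{proof}
Let $n$ range over $n_0,2n_0,4n_0,\dots$, where $n_0$ is large and even. Put
\[ g_0=\sum_ne^{-2C_1n}\sum_{|w|=n}\omega_w\chi_w, \]
with independent coefficients uniform on $[-1,1]$. This function is small by \eqref{eq:bumps}. The variables $\ex(w)$ are independent, and each is uniform on an interval of length at least $ce^{-2C_1|w|}$. Set
\[ S_n(j)=q^{-n}\sum_{|w|=n}\exp\big(2\pi\mathrm i\,j\,\ex(w)/P\big). \]
For integers $j$ with $e^{3C_1n}\le|j|\le e^{6C_1n}$, we have $|\mathbb ES_n(j)|\le Cq^{-n}$. By Hoeffding's inequality, $|S_n(j)|\le q^{-n/3}$ except with probability $4\exp(-cq^{n/3})$. For large $n_0$, these bounds hold simultaneously with positive probability. Almost surely, $|S_{n_0}(j)|<1$ for every $j\ne0$. Fix coefficients with both properties.

Build a random word $U$ as follows. Begin with $n_1$ independent uniform blocks of length $n_0$, surrounded by runs of zeros of a large fixed length. Then, for each $n$ with $e^{3C_1n}\le\eta^{-3}$, append $n_2$ independent uniform blocks of length $n$, surrounded by runs of $n_3n$ zeros. The total length is $O(\log(1/\eta))$.

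Consider a frequency $j$ in the range of level $n$, and condition on all blocks outside that level. By \eqref{eq:add}, the $j$th Fourier coefficient of the law of $\ex(U)$ has modulus at most
\[ q^{-nn_2/3}+Cn_2|j|e^{-cn_3n}\le j^{-2} \]
for suitable constants $n_2,n_3$. In the same way, the initial part of $U$ makes the finitely many coefficients with $0<|j|<e^{3C_1n_0}$ as small as we wish. The moduli for $0<|j|\le\eta^{-3}$ then sum to at most $1/2$.

The convolution of this law with the Fej\'er kernel of order $\lfloor\eta^{-3}\rfloor$ is consequently at least $1/2$ everywhere. That kernel is $O(\eta)$ at distances at least $\eta$ from the origin. Hence the support of the law is $\eta$-dense.
\end{proof}

\subsection{Connecting orbits with prescribed duration}
Lemma \ref{lem:tune} gives no useful constant. We use it only for a coarse adjustment, and obtain the fine adjustment from the number of available routes.

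\begin{proposition}\label{prop:connect}
Let $L'>2/\lambda_-+1/h$ and $\delta>0$. For every small $\eps$, there is $g$ with $\|g\|_{C^{s+2}}\le\delta$ such that the flow $\widetilde\ph$ of $X_H/(1+g)$ has the following property. For all $x,x'\in\Lambda$, some $z\in\Lambda$ satisfies
\[ |z-x|\le C\eps,\qquad|\widetilde\ph^{\,T}z-x'|\le C\eps,\qquad T=L'\log(1/\eps). \]
\end{proposition}

\begin{proof}
Decrease $\delta$ and choose $h'<h$ so that $(1+\delta)(2/\lambda_-+1/h')<L'$. Take $g_0$ of norm at most $\delta/2$ from lemma \ref{lem:tune}. Put $\eta=\eps^\alpha$ for a small fixed $\alpha>0$, and choose an odd integer $n$ with $e^{C_1n}\asymp\eta^{-1/4}$. Then $\eta=o(\varrho_n)$. Let
\[ g=g_0+\eta\sum_{|w|=n}\omega_w\chi_w, \]
with independent standard Gaussian coefficients. With probability tending to one, all $|\omega_w|\le n$, and then $\|g\|_{C^{s+2}}\le\delta$. Fix $x,x'\in\Lambda$.

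\textbf{The two ends:} Put $t_*=\lambda_-^{-1}\log(1/\eps)$. By (H5), some point of $\Wu_{\delta_0}(\ph^{t_*}x)\cap\Lambda$ enters $\Ws_{\delta_0}(o)$ within bounded time. Its orbit gives an \emph{entry segment}, starting within $C\eps$ of $x$ and ending within $\eta$ of $o$. Its duration lies between $t_*$ and $t_*+C\log(1/\eta)$. Reversing time gives an \emph{exit segment} from near $o$ to near $x'$.

Let $F$ be the set of blocks $w$ of length $n$ for which these segments come within $3\varrho_n$ of $Z_w$. Each crossing of the base accounts for boundedly many blocks, so $|F|\le C\log(1/\eps)$. Condition on the coefficients indexed by $F$, assumed to be at most $n$ in modulus. Put $g_F=g_0+\eta\sum_{w\in F}\omega_w\chi_w$.

\textbf{Many routes:} Let
\[ k=\Big\lceil\frac{\log(1/\eps)}{n\log q}\Big\rceil+1, \]
which is bounded as $\eps\to0$. From the blocks of length $n$ outside $F$, form $n^2k$ disjoint alphabets, each of size at least $q^n/(2n^2k)$. Group them into $n^2$ \emph{trials} of $k$ alphabets. A trial provides the words $W=w_10w_20\cdots0w_k$, with $w_l$ in its $l$th alphabet. There are at least $1/\eps$ such words, because $(2n^2k)^k\le q^n$.

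For each $W$, form a pseudo-orbit from the entry segment, the horseshoe segment spelling $0^BW0^BU0^{B'}$, and the exit segment. Here $B'\ge B=\lceil C\log(1/\eta)\rceil$, so both jumps are $O(\eta)$. By lemma \ref{lem:tune} and \eqref{eq:add}, we can choose $U$ so that its $g_F$-duration is $T+O(\eta)$ modulo $P$. For $B'=B$, this duration is at most
\[ (1+\delta)\big(2t_*+\ell k(n+1)\big)+C\log\frac1\eta\le\Big[(1+\delta)\Big(\frac2{\lambda_-}+\frac1{h'}\Big)+C'\alpha\Big]\log\frac1\eps, \]
where $\ell$ is the roof bound in (H5) and $C'$ does not depend on $\alpha$. For small $\alpha$, this is less than $T$. Increasing $B'$ then makes the duration $T+O(\eta)$.

Remove the two jumps by (H1). The resulting orbit lies in $\Lambda$. Its deviation from the pseudo-orbit is $O(\eta)$ and decays exponentially away from the jumps. Its endpoints are therefore within $C\eps$ of $x$ and $x'$, and its $g_F$-duration is still $T+O(\eta)$. Among the bumps of length $n$ outside $F$, it meets only $\chi_{w_1},\dots,\chi_{w_k}$, because $U$ contains no block of odd length. Its $g$-duration is thus
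\[ T_W=T+O(\eta)+\eta\sum_{l=1}^kc_{W,l}\,\omega_{w_l},\qquad c\le c_{W,l}\le C. \]
The term $O(\eta)$ and the numbers $c_{W,l}$ do not depend on the remaining random coefficients.

\textbf{One route is on time:} Each event $|T_W-T|\le\eps$ has probability $\asymp\eps/\eta$. Two distinct words in a trial each contain a block absent from the other. Their events therefore occur together with probability at most $C(\eps/\eta)^2$. The expected number of successful words in a trial is at least $c/\eta$. By the second moment inequality, the trial succeeds with probability at least $c$.

The trials use disjoint sets of coefficients, so they all fail with probability at most $e^{-cn^2}$. Since $n\asymp\log(1/\eps)$, this is smaller than every power of $\eps$. A union bound over an $\eps$-net of pairs $(x,x')$ completes the proof.
\end{proof}

\subsection{Moving the snapshots}

\begin{lemma}\label{lem:move}
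Fix $k$ and a compact subset of $\Omega$, and let $\rho$ be small. Let $x_0,\dots,x_N$ be distinct points of this set, with at most $k$ in any ball of radius $\rho$. Put
\[ \pi_i=\prod_{j\ne i:\ |x_i-x_j|\le\rho}\frac{\rho}{|x_i-x_j|}. \]
Suppose that $z_i\in\Omega$, $|z_i-x_i|\le\eps$, and $\eps\max_i\pi_i\le c\rho$ for a sufficiently small $c$. Then there is a compactly supported Hamiltonian diffeomorphism $\psi$ of $\Omega$ with $\psi(x_i)=z_i$ and
\[ \|G\circ\psi-G\|_{W^{s,2}}^2\le C\|G\|_{C^{s+1}}^2\,\eps^2\rho^{2m-2s}\sum_i\pi_i^2\qquad\text{for all }G\in C^{s+1}(\overline\Omega). \]
\end{lemma}

\begin{proof}
Start with balls of radius $10^{-k-1}\rho$ around the points. Whenever the fourfold enlargements of two balls meet, replace both by the tenfold enlargement of the larger. A ball that has absorbed $j$ points has radius at most $10^{j-k-2}\rho$, so no merger can collect more than $k$ points. We end with balls $B$ of radius $\asymp\rho$ and diameter less than $\rho$, whose enlargements $4B$ are disjoint.

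In one such ball, take Darboux coordinates and rescale by $1/\rho$. Let $x_i(t)$, $0\le t\le1$, move linearly from $x_i$ to $z_i$. For each $i$, choose an orthonormal basis $(e_l)$ with
\[ |\langle e_l,x_i-x_j\rangle|\ge c'|x_i-x_j| \]
for all $l$ and all other points $x_j$ in the ball. A random basis has this property with positive probability if $c'$ is small. The bound on $\eps$ preserves it during the motion, with $c'/2$ in place of $c'$.

Take the one-variable Lagrange polynomial equal to $1$ at $\langle e_l,x_i(t)\rangle$ and $0$ at the other numbers $\langle e_l,x_j(t)\rangle$. Its primitive, composed with $\langle e_l,\cdot\rangle$, has gradient $e_l$ at $x_i(t)$ and gradient zero at the other points. Its coefficients are $O(\pi_i)$.

A linear combination of these functions, with coefficients $O(\eps/\rho)$, is a time-dependent Hamiltonian that generates the prescribed motion. Cut it off between $2B$ and $3B$. Its derivatives of any fixed order are $O(\eps\pi_B/\rho)$, where $\pi_B=\max_{x_i\in B}\pi_i$. By Gr\"onwall's inequality, the same holds for $\psi-\mathrm{id}$, where $\psi$ is its time-one map.

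In the original coordinates, the derivatives of $G\circ\psi-G$ of order $j\le s$ are therefore bounded by $C\|G\|_{C^{s+1}}\eps\pi_B\rho^{-j}$. Square, integrate over $4B$, and sum over the balls.
\end{proof}

\subsection{Proof of theorem \ref{thm:alias}}

\textbf{One orbit near all snapshots:} Take $g$ and $T=L'\log(1/\eps)$ from proposition \ref{prop:connect}, and suppose that $v'\Delta\ge T$. In this step, unstable manifolds are those of $\widetilde\ph$.

Let $x,x'\in\Lambda$ and $\tau\ge T$. Apply the proposition to $\widetilde\ph^{\,\tau-T}x$ and $x'$. Use (H1) to move its initial point onto the unstable manifold of $\widetilde\ph^{\,\tau-T}x$, and flow back. This gives $z\in\Wu_{C\eps}(x)\cap\Lambda$ with $|\widetilde\ph^{\,\tau}z-x'|\le C\eps$.

Apply this successively, with $x$ the current endpoint of the orbit, $x'=x_{i+1}$ and $\tau=v'\tau_i$. Each correction contracts exponentially in backward time, so the corrections at an earlier snapshot sum to $O(\eps)$. We obtain $z\in\Lambda$ with
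\[ z_i:=\widetilde\ph^{\,v't_i}z,\qquad|z_i-x_i|\le C\eps\quad\text{for all }i. \]
The curve $t\mapsto\widetilde\ph^{\,v't}z$ is a trajectory of
\[ G=v'\Big(E_H+\frac{H-E_H}{1+g}\Big), \]
which is as close to $v'H$ in $C^{s+2}$ as we wish. If $\psi$ is symplectic and $\psi(x_i)=z_i$ for all $i$, then $K=G\circ\psi$ is an alias. It remains to choose $\eps$ and $\rho$ so that lemma \ref{lem:move} gives $\|G\circ\psi-G\|_{W^{s,2}}\to0$.

\textbf{Case (a):} An orbit segment of unit duration spends time $O(\rho)$ in a ball of radius $2\rho$. Conditioning on all gaps except the one just before $t_j$ gives $\mathbb P(|x_i-x_j|\le2\rho)\le C\rho$ for $i<j$. With $\rho=N^{-3}$, we may thus take $k=1$ and $\pi_i=1$ with high probability. The squared norm is at most $C\eps^2\rho^{-2s}$. It tends to zero for $\eps=N^{-3s-\xi}$. The hypothesis gives $v'\Delta\ge T$ when $\xi$ and $L'-L$ are small.

\textbf{Case (b):} Put
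\[ \rho=N^{-1/d-\xi},\qquad\delta_N=N^{-2/d-\xi},\qquad\eps=N^{-r/d-(r+1)\xi}. \]
For small $\xi$ and $L'-L$, we have $v'\Delta\ge T$ and $\Delta\ge2\lambda_-^{-1}\log(1/\delta_N)$. By lemma \ref{lem:decouple}, the joint law of any $l$ distinct snapshots is at most $C^l\mu^{\otimes l}$ on products of $\delta_N$-cells.

Since $N^2\delta_N^d\to0$, the snapshots are $4\delta_N$-separated with high probability. For an integer $k>1/(d\xi)$, we have $N^{k+1}\rho^{dk}\to0$. Hence, with high probability, each ball of radius $\rho$ contains at most $k$ snapshots. On the intersection $\mathcal G$ of these events, the factors of $\pi_i$ vary by bounded ratios within the cells. Summing over the possible sets of neighbors gives
\[ \mathbb E[\mathbf 1_{\mathcal G}\pi_i^2]\le C\sum_{l<k}\Big(CN\int_{\{u\in\R^d:\,|u|\le2\rho\}}\frac{\rho^2}{|u|^2}\,du\Big)^l\le C\sum_{l<k}(CN\rho^d)^l\le C. \]
The integral converges because $d\ge3$. Thus $\sum_i\pi_i^2\le N^{1+\xi}$ with high probability. Since $r-1>d$, this implies $\eps\max_i\pi_i=o(\rho)$. Finally, $2m-2s=d-2r$, and lemma \ref{lem:move} gives
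\[ \|G\circ\psi-G\|_{W^{s,2}}^2\le C\eps^2\rho^{d-2r}N^{1+\xi}\le CN^{-2\xi}\to0. \qed \]

\section{Concluding remarks}

Energy conservation lets the positions of the snapshots determine the orbits of the system. The time stamps are needed only to determine its speed. A Sobolev bound allows a model to displace the snapshots by about $\eps=N^{-r/d}$. With a single rate, about $\eps^de^{h\Delta}$ routes join two snapshots in a prescribed time to this accuracy. The time stamps stop identifying the speed when this number exceeds one, which happens at $e^{h\Delta}=N^r$.

Three questions remain open. For variable expansion rates, we have determined the order of the critical gap but not its constant. The conditions $s\ge s_0$ and $v<d/(d-1)$ in theorem \ref{thm:main} come from the proof, and we do not know whether they are necessary. Finally, the results concern exact observations and global minimizers, so they do not address noise or the cost of solving the nonconvex 1-step problem.

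\appendix

\section{Background Results for the Theory}\label{app}

\subsection{Sobolev spaces}\leavevmode

\textbf{(S1) Metric entropy} \cite{BS}. On a bounded Lipschitz domain in $\R^n$, let $\sigma>n/2$. A ball of radius $A$ in $W^{\sigma,2}$ has a uniform $\eta$-net whose size has logarithm at most $C(A/\eta)^{n/\sigma}$.

\textbf{(S2) Inverses, traces and polynomial approximation} \cite{IKT,Brenner}. In dimension $2m$, let $s>m+1$ be an integer. Diffeomorphisms bounded in $W^{s,2}$, with Jacobians bounded away from zero, have inverses locally bounded in $W^{s,2}$. Restriction to a hyperplane maps $W^{\sigma,2}$ boundedly to $W^{\sigma-1/2,2}$ for $\sigma>1/2$. On a box $Q$ with sides $\asymp\rho$, each $K$ admits a polynomial $P$ of degree less than $s$ with
\[ \|K-P\|_\infty+\rho\|\nabla(K-P)\|_\infty\le C\rho^{s-m}\|K\|_{W^{s,2}(Q)}. \]

\textbf{(S3) Transport} \cite[Ch.~3]{BCD}. Let $\sigma>n/2+1$. Suppose that $\partial_\theta U+Y\cdot\nabla U=f$ on $I\times\R^n$, with $U=0$ at one end of $I$. Then
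\[ \sup_I\|U\|_{W^{\sigma,2}}\le C\exp\Big(C\int_I\|Y\|_{W^{\sigma,2}}\Big)\int_I\|f\|_{W^{\sigma,2}}. \]

\subsection{Hyperbolic flows}
We write $\Wu_\delta(x)$ and $\Ws_\delta(x)$ for the strong unstable and stable discs of radius $\delta$, and fix a small $\delta_0$. The constants in (H1) and (H2) are uniform under $C^1$-small changes of the vector field. A general reference is \cite{FH}.

\textbf{(H1) Product structure and shadowing.} If $x,x'\in\Lambda$ and $|x-x'|\le\eps\le\delta_0$, then $\Wu_{C\eps}(x)$ meets $\Ws_{C\eps}(\ph^tx')$ in a point of $\Lambda$, for some $|t|\le C\eps$. A pseudo-orbit in $\Lambda$ with $n$ jumps of size $\eps$, separated by times bounded below, is $C\eps$-shadowed by an orbit whose duration differs by at most $Cn\eps$.

\textbf{(H2) Segments with close endpoints.} Let $\eps$ be small. Suppose that two orbit segments, of durations $S,S'$ with $|S-S'|\le\delta_0$, stay $\delta_0$-close. If their initial points and their final points are $\eps$-close, then $|S-S'|\le C\eps$ and the segments stay $C\eps$-close.

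Indeed, by (H1) we may assume, at a cost $C\eps$, that the second segment starts on the unstable disc of the first. It then remains on the corresponding local unstable discs. At the final time, transversality of these discs to the flow bounds both $|S-S'|$ and the unstable distance by $C\eps$. Backward contraction gives the rest.

\textbf{(H3) Volume lemma} \cite{BR}. Let $B_T(z,\delta)$ be the set of points whose orbits stay $\delta$-close to that of $z$ during $[0,T]$. On an Anosov energy surface with a single rate, $h=(m-1)\lambda$ and
\[ \mu(B_T(z,\delta))\asymp\delta^de^{-hT},\qquad T\ge0,\quad0<\delta\le\delta_0. \]
To see the dependence on $\delta$, note that this set is comparable to the product of a weak stable $\delta$-disc and the preimage under $\ph^T$ of an unstable $\delta$-disc. Their dimensions are $m$ and $m-1$.

\textbf{(H4) Product structure of the measure.} For $A,B\subset\Sigma$, put $A^{\rm u}=\bigcup_{x\in A}\Wu_{\delta_0}(x)$ and $B^{\rm s}=\bigcup_{x\in B}\Ws_{\delta_0}(x)$. Then
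\[ \int_0^1\mu(A\cap\ph^{-t}B)\,dt\le C\mu(A^{\rm u})\mu(B^{\rm s}). \]
This follows from absolute continuity of the strong foliations, with bounded Jacobians. Insert integrations over $x'\in\Wu_{\delta_0}(x)$ and $x''\in\Ws_{\delta_0}(\ph^tx)$, and exchange the roles of $x$ and $x'$. For fixed $x'\in A^{\rm u}$, the points $\ph^tx$ range over a bounded weak unstable disc. Integration over this disc and its stable discs is bounded by $C\,d\mu(x'')$, and $x''\in B^{\rm s}$.

\textbf{(H5) Horseshoes} \cite{Bowen,Katok}. For every $0<h'<h$, a basic set contains a suspension of the full shift on symbols $0,\dots,q$, whose H\"older roof function is bounded by a number $\ell$ with $\log q\ge h'\ell$. Its base is H\"older embedded in a compact transverse disc. It is obtained from Bowen's coding by using as symbols long loops that begin with a marker word, where the marker occurs nowhere else and its cylinder lies in the interior of a rectangle.

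Moreover, fix a periodic point $o\in\Lambda$. For every $x\in\Lambda$, some point of $\Wu_{\delta_0}(x)\cap\Lambda$ enters $\Ws_{\delta_0}(o)$ within a time bounded independently of $x$. The same holds with time reversed.

\end{document}
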